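\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{microtype}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\spn}{span}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\abs}[1]{| #1 |}

\title{Anderson acceleration of the proximal point method on linear problems:
a sharp worst-case memory law for $m\ge5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

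\begin{abstract}
\noindent
We study Anderson acceleration with a sliding window of memory $m$, applied to
the resolvent of a \emph{linear} maximal monotone operator and started from a
single point at distance $d_0$ from the solution set. Its residuals never
increase, and with unlimited memory they have the optimal order $d_0/k$. We
determine what finite memory guarantees. For every $m\ge5$ and $k\ge1$, the
worst-case residual after $k$ iterations, over all dimensions, lies between
$c_0d_0/\min\{k,m\}$ and $d_0/\min\{k,m+1\}$, where $c_0>0$ is an absolute
constant. Thus all the iterations performed after the window has filled improve
the guarantee by at most a constant factor. For each $m\ge5$ the obstruction is a
single solvable linear problem in Hilbert space on which the residual stays above
$c_0d_0/m$ forever, although the plain proximal point method converges on it. The
proof prescribes the trajectory first and then constructs an inner product in
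which every step is the least-squares step and the operator is monotone.
\end{abstract}

\noindent\textbf{Keywords.} Anderson acceleration, proximal point method,
maximal monotone operator, limited memory, lower bounds, stagnation

\medskip
\noindent\textbf{MSC 2020.} 47H05, 47J25, 65B05, 65F10, 68Q25

\section{Introduction}

Let $M$ be maximal monotone on a real Hilbert space $\Hh$, with resolvent
$L=(I+M)^{-1}$. The proximal point method (PPM) $y_{k+1}=Ly_k$ drives the residual
$r_k=Ly_k-y_k$ to zero at the rate $d_0/\sqrt{k+1}$ \cite{BL,GY}. The best rate
available from $k$ resolvent evaluations is $d_0/(k+1)$ \cite{Kim,Lieder,PR}.

Anderson acceleration with memory $m$, written AA($m$), combines the last $m+1$
resolvent outputs so as to minimize the combined residual \cite{Anderson,WN}. On
linear problems it attains the optimal order as long as nothing has been
discarded. In practice, however, $m$ is fixed and $k$ is much larger than $m$.
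Jia, Shehu and Yao \cite{JSY} prove that the residuals of AA($m$) are
nonincreasing on every linear monotone problem, and conclude that such problems
need no safeguard. Their experiments show the rate $k^{-1/2}$ with an improved
constant, and they ask for a sharp lower bound relating memory to rate
\cite[Section~10]{JSY}. This leads to our question:

\begin{quote}
\emph{What residual does AA($m$) guarantee on linear monotone problems once its
window has started to slide?}
\end{quote}

One might expect a rate between those of PPM and of the full-memory method, such
as $d_0/\sqrt{mk}$. In fact, for $m\ge5$, the guarantee does not tend to zero.

\subsection{Contributions}

All results concern the standard method in exact arithmetic, without damping,
regularization or restarts.

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=3.2em]
\item \textbf{Permanent stagnation} (Theorem~\ref{thm:stall}). For every $m\ge5$
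      there is a solvable linear maximal monotone problem in Hilbert space on
      which AA($m$) satisfies $\norm{r_k}\ge c_0d_0/m$ for all $k$. Every
      least-squares problem along the way has a unique solution. So linearity
      does not remove the need for a safeguard, and a test that only rejects
      increases of the residual does not detect the failure.
\item \textbf{The memory law} (Corollary~\ref{cor:law}). For $m\ge5$ and $k\ge1$
      the worst-case residual on linear problems is
      \[
      \Theta\big(d_0/\min\{k,m\}\big),
      \]
      with absolute constants. For each $k$ the lower bound holds for a matrix of
      order at most $k+2$ with positive definite symmetric part. Among memories
      $m\ge5$, guaranteeing a residual $\epsilon d_0$ therefore requires
      $m=\Omega(1/\epsilon)$, whatever the number of iterations.
\end{enumerate}

\subsection{Related work}

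\textbf{Optimal rates.} The rate $d_0/(k+1)$ is due to Kim \cite{Kim} and Lieder
\cite{Lieder}, and its optimality to Park and Ryu \cite{PR}. The paper \cite{JSY}
derives the linear case from the Fej\'er polynomial and from Lagrange
interpolation at equally spaced points of a circle. Our upper bound is that
Fej\'er argument, and the block in Section~\ref{sec:fast} adapts their use of
Lagrange weights.

\textbf{Anderson acceleration.} Walker and Ni \cite{WN} relate the full-memory
method to GMRES. Toth and Kelley \cite{TK} show that, on a linear strict
contraction, AA($m$) reduces the residual at least by the contraction factor. Our
theorem shows that no sublinear counterpart holds for firmly nonexpansive maps.
Nonconvergence is known for \emph{nonlinear} maps: Mai and Johansson \cite{MJ}
give a cycle for AA(1), and Quartz, Liu and De~Sterck \cite{QLD} give divergent
runs for $m\ge2$. For linear contractions, Lerman and Zhang \cite{LZ} construct
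examples at each fixed memory on which AA($m$) reproduces the fixed-point
iteration; these runs converge. Safeguards that enforce convergence are studied
in \cite{ZOB}.

\textbf{Prescribed trajectories.} Choosing the residuals first and the operator
afterwards goes back to Greenbaum, Pt\'ak and Strako\v s \cite{GPS}, and to
Vecharynski and Langou \cite{VL} for restarted GMRES. Those constructions impose
neither monotonicity nor a bound on $d_0$, which are the main constraints here.
Moving a vector through infinitely many directions by small projection steps, with
summable loss of norm, is also the mechanism behind the nonconvergent products of
projections of Paszkiewicz and of Kopeck\'a and M\"uller \cite{KM}.

\subsection{Notation}

A linear maximal monotone operator may be set-valued. Its resolvents are exactly
the linear maps $L$ with $\inner{Lv}{Av}\ge0$ for all $v$, where $A=I-L$. We write
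$d_0$ for the distance from $y_0$ to $\ker A$. The symbols $\lesssim$ and $\asymp$
hide constants that never depend on $m$ or on the iteration.

\section{The residual recursion and the memory law}\label{sec:main}

\begin{definition}[AA($m$) for PPM]
The $k$th \emph{window} is the affine hull of the residuals $r_i$ with
$\max\{0,k-m\}\le i\le k$. Let $w_k=\sum_i\gamma_ir_i$, $\sum_i\gamma_i=1$, be its
point of least norm. The next iterate is $y_{k+1}=\sum_i\gamma_iLy_i$.
\end{definition}

For linear $L$ this gives the closed recursion $r_{k+1}=Lw_k$.

\begin{lemma}[Upper bound; no breakdown]\label{lem:upper}
Let $M$ be linear maximal monotone and $m,k\ge1$.
\begin{enumerate}[label=(\roman*)]
\item $\norm{r_k}\le\norm{w_{k-1}}\le\norm{r_{k-1}}$.
\item If $w_0,\dots,w_{k-1}\ne0$, the residuals in the $k$th window are affinely
      independent.
\item $\norm{r_k}\le d_0/\min\{k,m+1\}$.
\end{enumerate}
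\end{lemma}
\begin{proof}
(i) follows from $\norm L\le1$. For (ii), take a nontrivial relation
$\sum\gamma_jr_j=0$ with $\sum\gamma_j=0$, and let $\gamma_{i+1}$ be its last
nonzero coefficient. The earlier $r_j$ lie in the $i$th window, so
$\inner{w_i}{r_j-w_i}=0$. Hence $\gamma_{i+1}\inner{w_i}{Aw_i}=0$. Since
$\inner{w_i}{Aw_i}\ge\norm{Aw_i}^2$, we get $w_i\in\ker A$. But $w_i$ lies in the
range of $A$, which is orthogonal to $\ker A$, so $w_i=0$.

For (iii), let $j\le m$. Unless the method has terminated, (ii) shows that the
$j$th window is all of $\{q(L)r_0:\deg q\le j,\ q(1)=1\}$. Put $R=2L-I$. The
choice $q(L)=\frac1{j+1}\sum_{i\le j}R^i$ gives
\[
\norm{w_j}\le\frac{\norm{R^{j+1}y_0-y_0}}{2(j+1)}\le\frac{d_0}{j+1}.
\]
Now apply (i).
\end{proof}

\begin{theorem}[Permanent stagnation]\label{thm:stall}
There is an absolute constant $c_0>0$ with the following property. For every
$m\ge5$ there are a linear maximal monotone operator on a separable real Hilbert
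space and a point $y_0\ne0$ for which AA($m$) satisfies
\[
\norm{r_k}\ \ge\ \frac{c_0\norm{y_0}}m\ \ge\ \frac{c_0d_0}m
\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{corollary}[The memory law]\label{cor:law}
Let $V_{m,k}$ be the supremum of $\norm{r_k}$ for AA($m$) over all linear maximal
monotone problems with $d_0=1$. After decreasing $c_0$,
\[
\frac{c_0}{\min\{k,m\}}\ \le\ V_{m,k}\ \le\ \frac1{\min\{k,m+1\}}
\qquad(m\ge5,\ k\ge1).
\]
The lower bound remains valid if $M$ is restricted to matrices of order at most
$k+2$ with positive definite symmetric part.
\end{corollary}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For $k\ge m$ the lower bound is
Theorem~\ref{thm:stall}. For $k<m$ use \cite[Theorem~4.4]{JSY}, which gives a
linear instance with $\norm{y_0}=1$ and $\norm{Aq(L)y_0}\ge1/(k+1)$ whenever
$\deg q\le k$ and $q(1)=1$.

Compressing $L$ to $\spn\{y_0,\dots,L^{k+1}y_0\}$ preserves firm
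nonexpansiveness and $r_0,\dots,r_k$. Then replace $L$ by $(1-t)L+tI/2$ with small
$t>0$. This is the resolvent of a matrix with positive definite symmetric part,
and $r_k$ is continuous at $t=0$ by Lemma~\ref{lem:upper}(ii).
\end{proof}

\begin{remark}[Plan of the proof]
The vectors $w_k$ will come in cycles of length $m$. In each cycle, $m-2$ steps
eliminate a fresh \emph{fast} block by GMRES, one step advances a \emph{slow}
vector whose norm stays bounded below, and one step does little more than apply
$L$. A cycle has $m$ steps but adds only $m-1$ dimensions. Its least-squares
conditions are therefore coupled to those of its neighbours, and they cannot be
met by declaring the steps orthogonal. We construct the operator in
Section~\ref{sec:operator}, solve for the inner product in
Section~\ref{sec:inner}, and verify monotonicity in Section~\ref{sec:monotone}.
\end{remark}

\section{Two building blocks}

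\subsection{The slow sequence}

For parameters $P$ and $n_0$ and for $n\ge0$ put
\[
N_n=\big(n_0^2+(n+\tfrac12)^2\big)^{1/2},\qquad \mu_n=N_n^{-P-4}.
\]

\begin{lemma}[Slow sequence]\label{lem:slow}
Let $P$ be sufficiently large, and then $n_0$ sufficiently large. There are
numbers $\hat\eps_n=(1+O_P(N_n^{-1}))N_n^{-P}$ and linearly independent vectors
$\bar X_n$ in a Hilbert space such that, with
\[
H_n=\bar X_n-\bar X_{n-1}\quad(n\ge1),\qquad
U_n=\mu_n^{-1}\sum_{j\le n}\mu_j\bar X_j\quad(n\ge0),
\]
the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\inf_n\norm{\bar X_n}>0$, $\sup_n\norm{\bar X_n}\le1$, and
      $\sum_n\mu_n\bar X_n=0$.
\item $\inner{\bar X_j}{H_n}=0$ for $n\le j\le n+2$.
\item For each finite sum $v=\sum b_nU_n$, the form
      $Q(v)=-\sum_n\hat\eps_nb_n\inner v{H_{n+1}}$ satisfies, for every $n$,
      \[
      b_n^2\le N_n^6\norm v^2,\qquad
      \hat\eps_n\big(b_n^2+\inner v{U_n}^2\big)\le N_n^6\,Q(v).
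      \]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:slow}. Part (iii) says that the map
$U_n\mapsto-\hat\eps_nH_{n+1}$ is monotone with a margin, and that the relative
margin has an exponent independent of $P$. The lemma implies
\[
\norm{U_n}\lesssim N_n,\qquad N_n^{-3}\le\norm{H_n}\le1,\qquad
H_n\perp H_{n+1},H_{n+2}.
\]
If $\sum c_j\bar X_j=\sum b_jU_j$, then
\begin{equation}\label{eq:comp}
c_j^{(i)}:=c_j-\frac{\mu_j}{\mu_{j+i}}\,c_{j+i}
=\sum_{l=j}^{j+i-1}\frac{\mu_j}{\mu_l}\,b_l .
\end{equation}
We shall use these functionals to make corrections that are local in both systems
of coordinates.

\subsection{The fast block}\label{sec:fast}

Let $m\ge5$, let $\theta>0$ be small, and put $p=m-2$ and $\lambda=\theta^3/m$.
Let $L_*$ be a real normal operator on $\R^p$ whose eigenvalues $\zeta_j$ are the
roots of
\begin{gather*}
\pi(\zeta)=(\zeta-\zeta_1)(\zeta-\zeta_2)(\zeta-\zeta_3)
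\big((2\zeta-1)^{m-5}-\tfrac14\big),\\
\zeta_1=1-\lambda,\qquad\zeta_2=1-\frac1{8m},\qquad\zeta_3=\frac\theta m .
\end{gather*}
Put $A_*=I-L_*$. Take an orthonormal eigenbasis $(e_j)$ of the complexification
that is closed under conjugation, and define real vectors $x,F,z_0$ by
\[
x_j=-\lambda\Big(1+\frac1{\sqrt m\,\abs{\zeta_j}}\Big),\qquad
F=-A_*^{-1}x,\qquad z_0=L_*F=F+x .
\]
The vector $z_0$ is cyclic. Hence $\omega(q(L_*)z_0)=q(1)$, for $\deg q<p$, defines
a linear functional $\omega$. Let $z_i$ be the GMRES residuals, that is, the
least-norm points of $\{q(L_*)z_0:\deg q\le i,\ q(1)=1\}$. Then $z_p=0$, and
$z_*:=z_{p-1}$ is the least-norm solution of $\omega(z)=1$. Put
$z_\sharp=A_*^{\mathsf T}z_*$.

\begin{lemma}[Fast block]\label{lem:fast}
With constants independent of $m$ and of small $\theta$:
\begin{enumerate}[label=(\roman*)]
\item $\inner{L_*z}{A_*z}\ge\frac\lambda2\norm z^2$ and $\norm{L_*^{-1}}\le m/\theta$.
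\item $\norm F$, $\abs{\inner F{e_1}}$, $\norm\omega$, $\abs{\omega(e_1)}$ and
      $\abs{\omega(e_2)}$ are all $\asymp1$.
\item $\norm x^2\asymp\theta\lambda$ and $\sigma:=\inner F{A_*F}\asymp\lambda$.
      The number $T:=\omega(x)$ equals $\omega(A_*x)$, and
      $\abs T\asymp\lambda/\theta$.
\item $\norm{\omega L_*^{-1}}\lesssim\sqrt m/\theta$, \
      $\norm{\omega A_*}\asymp\norm{z_\sharp}\lesssim m^{-1/2}$, \ and \
      $\norm{L_*z_\sharp}+\abs{\omega(z_\sharp)}\lesssim1/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j\ge4$ the points $2\zeta_j-1$ are equally spaced on a circle whose distance
from the unit circle lies between $3/(4m)$ and $C/m$. The identity
$\inner{L_*z}{A_*z}=\frac14\sum_j(1-\abs{2\zeta_j-1}^2)\abs{\inner z{e_j}}^2$ now
gives (i). Moreover, the sequences
\[
\alpha_j=\frac1{m\abs{\zeta_j}},\qquad\alpha_j'=\frac1{m\abs{1-\zeta_j}}\qquad(j\ge4)
\]
are bounded in $\ell^2$.

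The coordinate $\abs{x_3}\asymp\lambda\sqrt m/\theta$ dominates $x$, so
$\norm x^2\asymp\theta\lambda$. We have $F_1\asymp1$, while the other coordinates
of $F$ have total norm $O(\lambda m+\lambda\sqrt m/\theta)=O(\theta^2)$. Since
$\operatorname{Re}(1-\zeta_j)\le\abs{1-\zeta_j}^2+C/m$, it follows that
$\sigma=\lambda F_1^2+O(\norm x^2+\theta^4/m)\asymp\lambda$.

Lagrange interpolation at the $\zeta_j$ gives
\[
\omega(e_j)\,x_j=-\frac{\pi(1)}{\zeta_j\pi'(\zeta_j)},\qquad
\omega(x)=\frac{\pi(1)}{\pi(0)} .
\]
Here $\abs{\pi(1)}\asymp\lambda/m$ and $\abs{\pi(0)}\asymp\theta/m$. Also
$x-A_*x=L_*x=-A_*z_0$, which $\omega$ annihilates. This proves (iii).

Finally, $\abs{\pi'(\zeta_j)}$ has order $1/m$ for $j=1,2$, order $1$ for $j=3$,
and order $m\abs{\zeta_j}\abs{1-\zeta_j}^2$ for $j\ge4$. Therefore
\[
\abs{\omega(e_1)}\asymp\abs{\omega(e_2)}\asymp1,\qquad
\abs{\omega(e_3)}\asymp m^{-1/2},\qquad
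\abs{\omega(e_j)}\lesssim m^{-1/2}\alpha_j+\alpha_j'^2\quad(j\ge4).
\]
Summing squares, with the weights $1$, $\abs{\zeta_j}^{-2}$, $\abs{1-\zeta_j}^2$,
$\abs{\zeta_j(1-\zeta_j)}^2$ and $\abs{1-\zeta_j}$, gives the rest of (ii) and (iv).
\end{proof}

By (i), GMRES does not stagnate on this block. Its steps $\delta_i=z_{i+1}-z_i$
are nonzero and mutually orthogonal, and for $i\le p$
\begin{equation}\label{eq:gmres}
z_i\perp\spn\{\delta_0,\dots,\delta_{i-1}\}=\spn\{A_*z_0,\dots,A_*z_{i-1}\}.
\end{equation}
By the definition of $\omega$, we have $\omega(\delta_i)=0$ for $i\le p-2$ and
$\omega(A_*\delta_i)=0$ for $i\le p-3$. Consequently
\begin{equation}\label{eq:last}
\delta_{p-1}=-z_*,\qquad \delta_{p-2}\in\spn\{z_*,z_\sharp\}.
\end{equation}
The functional
\begin{equation}\label{eq:psi}
\psi(z)=\frac1{\zeta_1-\zeta_2}
\Big(\frac{\inner z{e_2}}{\inner{z_*}{e_2}}-\frac{\inner z{e_1}}{\inner{z_*}{e_1}}\Big)
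\end{equation}
satisfies $\psi(z_*)=0$, $\psi(z_\sharp)=1$ and $\norm{\psi L_*^{-1}}\lesssim m$.

\section{The operator}\label{sec:operator}

\subsection{Coordinates and conventions}

We choose, in this order, a small $t_*>0$, a small $\theta$, a large exponent
$C_1$, a large $P$ and a large $n_0$. None of them depends on $m$. From now on
constants may depend on $\theta$ unless stated otherwise. The notation $o(1)$
refers to $n_0\to\infty$, uniformly in $m$ and $n$. Put
\[
\eps_n=\hat\eps_n/m,\qquad \varrho_n=N_n^{-10},\qquad
\gamma_0=0,\qquad\gamma_n=\eps_{n-1}\mu_{n-1}/\mu_n\asymp\eps_n\quad(n\ge1).
\]
Every fixed power of $N_n$ changes by a factor $1+o(1)$ from $n$ to $n+1$.

Adjoin to the slow space of Lemma~\ref{lem:slow} mutually orthogonal
$p$-dimensional spaces $E_n$, $n\ge1$, orthogonal to it. Put $E_0=\{0\}$ and
$Y_n=\R H_n\oplus E_n$. Then
\begin{equation}\label{eq:Yorth}
Y_n\ \perp\ \bar X_n,\ Y_{n+1},\ Y_{n+2}.
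\end{equation}
For $v=\sum_j(b_jU_j+f_j)$ with $f_j\in E_j$, define the local norms
\[
\abs v_n=\sum_j2^{\abs{j-n}}\big(\abs{b_j}+\norm{f_j}\big).
\]
They are equivalent, and define a Banach space $\Vv$. Suppose an operator $B$
satisfies $\abs{Bv}_j\le C\abs v_j$ for every $j$ and every
$v\in\R U_j\oplus E_j$. Then $B$ has norm at most $C$ for each local norm.

We write $a\preceq b$ if $\abs a\le N_n^Cb$ with $C$ \emph{independent of
$C_1,P,n_0,m,n$}. If $a$ is a vector, $\abs a$ means $\abs a_n$. We omit the cycle
index $n$ when possible, and use superscripts $\pm$ for the indices $n\pm1$.

In cycle $n\ge1$ we use a copy of the fast block in which
$x,F,z_i,z_*,z_\sharp$ are multiplied by $\varrho_n$. Then $\omega$ and $\psi$ are
divided by $\varrho_n$, $\sigma$ is multiplied by $\varrho_n^2$, and $T$ is
unchanged. Since $\norm{z_0}=o(\norm H)$, this copy can be placed isometrically as
a hyperplane $\Phi=\Phi_n$ of $Y_n$ in such a way that
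\[
\bar h:=H+z_0\ \perp\ \Phi .
\]
The orthogonal projection from $\Phi$ to $E_n$ is then an isometry up to a factor
$1+o(1)$. Define
\begin{gather}
\eta=\norm{\bar h},\qquad \beta(z)=\eta^{-2}\inner{z_0}{A_*z},\qquad
\vartheta=\frac{\sigma}{\eta^2+\inner{z_0}x},\qquad
\chi=\frac{1+\vartheta}{1-\beta(F)},\notag\\
\tilde x=L_*^{-1}x,\qquad
\bar D^-=\frac{\bar h-x}{1+\vartheta},\qquad
\bar\ell^{\,-}=\frac{\chi(1-\beta(\tilde x))\bar D^--\tilde x}{1+\vartheta}.
\label{eq:ideal}
\end{gather}
Thus $\bar D_n,\bar\ell_n\in Y_{n+1}$ for $n\ge0$. We record that
\begin{equation}\label{eq:sizes}
\norm\beta\preceq m^{-1/2},\qquad \tfrac1m\preceq\vartheta\preceq\tfrac1m,\qquad
\sigma=\frac{\vartheta(\eta^2+\norm x^2)}{1+\vartheta},\qquad
\tilde x\preceq\sqrt m .
\end{equation}
Since $L_*$ is normal, $\abs{\inner{z_0}{\tilde x}}\le\norm F\norm x$ and
$\abs{\beta(\tilde x)}\le\norm x^2/\eta^2$. The numbers $\norm\beta$, $\vartheta$,
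$\beta(\tilde x)$ and $\chi-1$ are $o(1)$.

The unperturbed operator $\bar A$ vanishes on the slow space and acts on $\Phi$ by
\[
\bar Az=A_*z+\beta(z)\bar h .
\]
The choice of $\beta$ makes $\bar Az$ orthogonal to $H$, so $\bar A$ maps $E_n$
into itself. Put $\bar L=I-\bar A$. On $E_n\cong\Phi$ it acts as
$z\mapsto L_*(z-\beta(z)F)$, so $\bar L^{-1}$ has norm $\lesssim m$. Substitution
gives $\bar L\bar D^-=\bar h/\chi$.

\subsection{Coupling the blocks}

\begin{lemma}[The operator]\label{lem:op}
There are vectors $D_n\in\Vv$, $n\ge0$, and a bounded operator $A$ on $\Vv$, with
$L=I-A$ invertible, such that the following holds. Put $X_0=\bar X_0$,
$s_0=-\eps_0D_0$ and, for $n\ge1$,
\begin{equation}\label{eq:Xhs}
X=\bar X-\gamma D^-,\qquad h=X+z_0-X^-+s^-,\qquad s=\gamma h/\chi-\eps D .
\end{equation}
Then
\begin{gather}
AU=-\eps D,\qquad Az=A_*z+\beta(z)h-\omega(z)s\quad(z\in\Phi),\label{eq:A}\\
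LD^-=h/\chi,\qquad AX=s.\label{eq:LD}
\end{gather}
Moreover, with $\ell=L^{-1}D$,
\begin{equation}\label{eq:close}
X-\bar X,\quad h-\bar h,\quad s,\quad D-\bar D\ \preceq\ \eps,\qquad
\ell-\bar\ell\preceq\eps\sqrt m .
\end{equation}
\end{lemma}
\begin{proof}
Given any sequence with $\sup_n\abs{D_n-\bar D_n}_n\le1$, define $X,h,s$
recursively by \eqref{eq:Xhs} and then $A$ by \eqref{eq:A}. The recursion gives
the first three bounds of \eqref{eq:close}. Hence $A-\bar A$ has norm at most
$\sup_nN_n^C\eps_n=o(1)/m$, and $L^{-1}$ has norm $\lesssim m$. In the same way,
$A$ and the $h_n$ are Lipschitz functions of the sequence, with constant $o(1)/m$.
Therefore
\[
(D_n)_n\ \longmapsto\ (L^{-1}h_{n+1}/\chi_{n+1})_n
\]
is a contraction of this ball into itself. Its fixed point satisfies
$LD^-=h/\chi$. Since $A\bar X=\gamma D^--\eps D$, we also get $AX=s$.

For the last two bounds, define
\[
v=X^-+D^-,\qquad g=X+z_0-v=h-s^--D^- .
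\]
We have $Lg=h-A(X+z_0)-LD^-$. By \eqref{eq:A},
$A(X+z_0)=A_*z_0+\beta(z_0)h$ and $Lx=-A_*z_0-\beta(x)h+Ts$. Thus
$Lg=Lx+\vartheta LD^--Ts$. With $\tilde\vartheta=\vartheta-T\gamma$ and
$\nu=1+\tilde\vartheta-\eps^-$, this reads
\begin{align}
g&=x+\tilde\vartheta D^-+T\eps\ell,\label{eq:g}\\
h&=x+\nu D^-+e,\qquad e:=T\eps\ell+\gamma^-h^-/\chi^- .\label{eq:h}
\end{align}
The terms containing $\gamma^-$ are absent when $n=1$. Since $\ell\preceq m$ and
$T\preceq1/m$, we have $e\preceq\eps$. So $D^--\bar D^-\preceq\eps$.

Apply $L^{-1}$ to \eqref{eq:h} and to
$L\tilde x=x-\beta(\tilde x)h+\omega(\tilde x)s$. The result is
\[
\nu\ell^-=\chi(1-\beta(\tilde x))D^--\tilde x
+\omega(\tilde x)(\gamma D^--\eps\ell)-T\eps L^{-1}\ell-\gamma^-D_{n-2}.
\]
By Lemma~\ref{lem:fast}, $\omega(\tilde x)\preceq1$. Hence
$\ell^--\bar\ell^{\,-}\preceq\eps(\sqrt m+\abs\ell_n)$. Using this once gives
$\ell\preceq\sqrt m$, and using it again gives the last bound.
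\end{proof}

The trajectory we prescribe is
\begin{equation}\label{eq:traj}
w_0=r_0=LX_0,\quad\text{followed, for }n=1,2,\dots,\text{ by }\quad
X_n+z_0,\ \dots,\ X_n+z_p,\ v_{n+1}.
\end{equation}
Each cycle has $p+2=m$ terms. We set $r_{k+1}=Lw_k$.

\section{The inner product}\label{sec:inner}

\subsection{The least-squares conditions}

Let $G$ be a continuous symmetric bilinear form on $\Vv$. For each $n\ge1$ we
define from $G$ a functional $\xi$ on $\Phi$, a bilinear form $\Gamma$ on
$\Phi^+\times\Phi$, and two numbers $d,\rho$:
\begin{align*}
\xi(z)&=T^{-1}\tilde\vartheta^+\eps\,G(D,D)\,\omega(z)-\eps^+G(\ell^+,Lz),\\
\Gamma(z^+,z)&=\omega^+(z^+)\,\xi(z_\sharp)\psi(z)
+\omega^+(A_*z^+)\big(\xi(z)-\xi(z_\sharp)\psi(z)\big),\\
d&=-\chi T\eps\hat\vartheta^{-1}G(g^+,D)-T\eps^+G(\ell^+,h),\\
(1+\rho)\Big(\sigma-\frac{\tilde\vartheta}\nu\norm x^2\Big)
&=\frac{\tilde\vartheta}\nu\big(\eta^2-G(e,h-x)\big)+T\eps\,G(v+h-x,\ell).
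\end{align*}
Here $\hat\vartheta=\tilde\vartheta$ for $n\ge2$, and $\hat\vartheta=\nu$ for
$n=1$. Consider the following conditions, for all $n\ge1$, $z,z'\in\Phi$ and
$z^+\in\Phi^+$:
\begin{enumerate}[label=(\alph*)]
\item $G(X,h)=G(X,z)=G(h,z)=0$, \ $G(h,h)=\eta^2$, \
      $G(z,z')=(1+\rho)\inner z{z'}$;
\item $G(D,h)=G(D,z)=0$;
\item $G(z^+,h)=d\,\inner{z^+}{x^+}/\norm{x^+}^2$;
\item $G(z^+,Lz)=\Gamma(z^+,z)$;
\item $\xi(z_*)=0$.
\end{enumerate}

\begin{lemma}[The trajectory is that of AA($m$)]\label{lem:isAA}
If an inner product $G$ satisfies \textup{(a)--(e)}, then every $w_k$ in
\eqref{eq:traj} is the point of least $G$-norm in the $k$th window.
\end{lemma}
\begin{proof}
\emph{The windows.} For $j<p$ we have $\omega(z_j)=1$, so
$A(X+z_j)=A_*z_j+\beta(z_j)h$. For $j=p$ we have $AX=\gamma h/\chi-\eps D$. Also
$Lv-LX^-=h/\chi$ and $X+z_0=LX^-+h$. By \eqref{eq:gmres}, the affine hull of
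$LX^-$, $Lv$ and the $L(X+z_j)$ with $j<i$ is therefore
\[
W_i=X+z_0+\spn\{h,\delta_0,\dots,\delta_{i-1}\}\quad(i\le p),\qquad
W_{p+1}=X+\spn\{h,\Phi,D\}.
\]
In cycle $1$ these are the windows of the successive terms, because
$Ar_0=-\eps_0h_1/\chi_1$. In every cycle, $W_{p+1}$ is the window of $v^+=X+D$.
The window of $X^++z_i^+$ is $W_i^+$ enlarged by the directions
\[
L\delta_j\quad(\max\{0,i-1\}\le j\le p-1),
\]
and, for $i=0$, by one more direction $u$. This direction is $Lg$ if $n\ge2$ and
$Lh$ if $n=1$. By \eqref{eq:g} and \eqref{eq:h}, in both cases
\[
u=Lx+\hat\vartheta h/\chi+T\eps D .
\]
So each term lies in its window, and it remains to check $G$-orthogonality. By (a)
and \eqref{eq:gmres}, $X+z_i$ is orthogonal to the directions of $W_i$.

\emph{The last term of a cycle.} By (a) and (b), $v^+$ is orthogonal to $h$ and
$\Phi$. For its orthogonality to $D$ we lower the index by one. Using
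\eqref{eq:h}, then $v=X+z_0-g$, \eqref{eq:g} and (a), we find
\begin{align*}
\nu\,G(v,D^-)&=(1+\rho)\sigma-\tilde\vartheta\,G(D^-,h-x)-T\eps\,G(v+h-x,\ell),\\
\nu\,G(D^-,h-x)&=\eta^2+(1+\rho)\norm x^2-G(e,h-x).
\end{align*}
The definition of $\rho$ now says that $G(v,D^-)=0$.

\emph{The old directions.} The vectors $Lz$, $z\in\Phi$, and $u$ lie in
$\spn\{h,\Phi,D\}$, so they are orthogonal to $v^+$. We claim that they are also
orthogonal to $g^+$. By (b), $G(D,Lz)=-\eps G(D,D)\omega(z)$. By
Lemma~\ref{lem:fast}(iii), $\Gamma(x^+,z)=T\xi(z)$. Thus \eqref{eq:g} and (d) give
$G(g^+,Lz)=0$. Next, (b) and (c) give
\[
G(g^+,h)=d+T\eps^+G(\ell^+,h)=-\chi T\eps\hat\vartheta^{-1}G(g^+,D),
\]
so $G(g^+,u)=0$. Hence $X^++z_0^+=v^++g^+$ is orthogonal to all old directions.

For the later terms we need $\Gamma(\delta_l^+,\delta_j)=0$ whenever $l\le j$. The
first summand of $\Gamma$ vanishes unless $l=p-1$. In that case $\delta_j=-z_*$,
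and $\psi(z_*)=0$. The second summand vanishes unless $l\ge p-2$. In that case
$\delta_j\in\spn\{z_*,z_\sharp\}$ by \eqref{eq:last}, and
$\xi-\xi(z_\sharp)\psi$ vanishes on this span by (e).
\end{proof}

\subsection{Solving the conditions}

Condition (e) needs a larger correction than the others. We make it along a
functional that $A$ almost annihilates. Let $\varphi_n$ vanish on the slow space
and on $\Phi_j$ for $j\ne n$, and put
\[
\varphi_n(z)=\inner z{e_1}-\inner{z_0}{e_1}\frac{\inner{z_0}z}{\norm H^2}
\qquad(z\in\Phi_n).
\]
Since $\varphi_n(\bar h)=\inner{z_0}{e_1}\eta^2/\norm H^2$, we have
$\varphi_n(\bar Az)=\lambda\inner z{e_1}$. So a vector $u$ with $E_n$-component
$f_n$ satisfies
\begin{equation}\label{eq:phi}
\abs{\varphi_n(u)}\le2\norm{f_n},\qquad
\abs{\varphi_n(\bar Au)}\le2\lambda\norm{f_n}.
\end{equation}

\begin{lemma}[Existence of the form]\label{lem:form}
Conditions \textup{(a)--(e)} hold for a symmetric form
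\begin{equation}\label{eq:G}
G=\inner\cdot\cdot
+\sum_{n\ge1}t_n(\varphi_n\otimes\varphi_{n+2}+\varphi_{n+2}\otimes\varphi_n)+\Delta .
\end{equation}
Here $\abs{t_n}\le t_*$, and in the coordinates $(b_j,f_j)$ the form $\Delta$ has
bounded bandwidth and blocks of norm $\preceq N_n^{C_1}\eps_n$ in row $n$.
\end{lemma}
\begin{proof}
\emph{Step 1: the unknowns.} Call the restrictions of $\Delta$ to
\begin{equation}\label{eq:data}
\R\bar X_n\times Y_n,\qquad Y_n\times Y_n,\qquad Y_{n+1}\times Y_n
\end{equation}
its data at $n$. Any data of norm at most $N_n^{C_1}\eps_n$, symmetric on
$Y_n\times Y_n$, can be realized by a form as in the statement.

To see this, work first in the coordinates $(c_j,f_j)$. The entries between the
spaces $E_j$ are given. For $f\in E_n$, the values against
$\bar X_n,H_{n-1},H_n,H_{n+1}$ determine those against
$\bar X_{n-2},\dots,\bar X_{n+1}$ (omit $H_0$ and $\bar X_{-1}$). For
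$K_{ij}=\Delta(\bar X_i,\bar X_j)$, solve in turn
\begin{align*}
K_{n-1,n-1}-K_{nn}&=\Delta(H_n,H_n)-2\Delta(\bar X_n,H_n),\qquad K_{nn}\to0,\\
K_{nn}-K_{n,n-1}&=\Delta(\bar X_n,H_n),\\
K_{n+1,n}-K_{n+1,n-1}&=\Delta(H_{n+1},H_n)+\Delta(\bar X_n,H_n).
\end{align*}
This loses only a fixed power of $N_n$. Now write the form as a sum of symmetrized
products of coordinates. In each product replace the first slow factor $c_j$ by
$c_j^{(10)}$, and a second slow factor $c_i$, if there is one, by $c_i^{(20)}$. The
new entries are at distance at least $7$ from the diagonal, so the data do not
change. By \eqref{eq:comp}, the result is banded in the coordinates $(b_j,f_j)$.

These data, together with the numbers $t_n\in[-t_*,t_*]$, form a convex set
$\mathcal K$ that is compact in the product topology. For large $P$ all blocks of
$\Delta$ have norm at most $1/m$. Steps 2 and 3 use only this bound, so their
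exponents do not depend on $C_1$.

\emph{Step 2: the right-hand sides are small.} Throughout $\mathcal K$ we have
$G(u,u')\preceq\abs u_n\abs{u'}_n$. If $u$ has $E_{n+1}$-component $f_{n+1}$, we
also have
\begin{equation}\label{eq:ell}
G(\ell,u)\preceq\abs u_n+\sqrt m\,\norm{f_{n+1}} .
\end{equation}
Indeed, by \eqref{eq:ideal} and \eqref{eq:close} it suffices to treat $\tilde x^+$
in place of $\ell$. Its slow component and $\varphi_{n+1}(\tilde x^+)$ are
$\preceq1$, its norm is $\preceq\sqrt m$, and the blocks of $\Delta$ are at most
$1/m$.

The $E_{n+1}$-component of $v+h-x$ is $\preceq\eps$, so
$G(v+h-x,\ell)\preceq1$. Dividing the equation for $\rho$ by $\vartheta$ and using
\eqref{eq:sizes} gives $\rho\preceq\eps$. Since $g^+\preceq m^{-1/2}$ and
$T\ell^+\preceq m^{-1/2}$, we get $d\preceq\eps m^{-1/2}\preceq\eps\norm{x^+}$.

If $\norm{L_*z}\le1$, then $\omega(z)\preceq\sqrt m$ and $Lz\preceq1$. Hence
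$\xi(z)\preceq\eps\sqrt m$. For $z_\sharp$ we do better. By
Lemma~\ref{lem:fast}(iv), the vector
$Lz_\sharp=L_*z_\sharp-\beta(z_\sharp)h+\omega(z_\sharp)s$ is $\preceq1/m$, and its
$E_{n+2}$-component is $\preceq\eps/m$. So \eqref{eq:ell} gives
$\xi(z_\sharp)\preceq\eps/m$. Since $\norm{\psi L_*^{-1}}\preceq m$ and
$\norm{\omega^+A_*}\preceq m^{-1/2}$, we conclude that
\[
\Gamma(z^+,z)\preceq\eps\,\norm{z^+}\,\norm{L_*z}.
\]

\emph{Step 3: updating the data.} Each equation in (a)--(d) has the form
$G(u,u')=\text{target}$. Replace $X,h,D,Lz$ by $\bar X,\bar h,\bar D,\bar Lz$ to
obtain a pair $(\bar u,\bar u')$. By \eqref{eq:Yorth} and Step~2, the target
differs from $\inner{\bar u}{\bar u'}$ by $\preceq\eps$. Here the vectors of
$\Phi$ and $\Phi^+$ have norm at most one, except that in (d) we normalize
$\norm{L_*z}\le1$. Moreover,
\begin{equation}\label{eq:pair}
G(u,u')-\inner{\bar u}{\bar u'}-\Delta(\bar u,\bar u')\preceq\eps .
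\end{equation}
Indeed, the terms with $t_j$ vanish on the pairs \eqref{eq:data}, and the rest
follows from \eqref{eq:close}. Only the term $\omega(z)G(z^+,s)$ in (d) needs care,
because $\omega(z)$ may have order $\sqrt m$. But $G(z^+,h)\preceq1/m$ and
$G(z^+,D)\preceq\norm{x^+}+1/m$, so $G(z^+,s)\preceq\eps m^{-1/2}$.

Define new data by
\[
\Delta_{\rm new}(\bar u,\bar u')=\Delta(\bar u,\bar u')+\text{target}-G(u,u').
\]
These values specify the data exactly once, because
\[
Y_n=\R\bar h\oplus\Phi=\R\bar h\oplus\bar L\Phi,\qquad
Y_{n+1}=\R\bar D\oplus\Phi^+ .
\]
Since $\bar Lz=L_*z-\beta(z)\bar h$ and $\norm{\beta L_*^{-1}}=\norm x/\eta^2$, the
changes of basis cost only a fixed power of $N_n$. By \eqref{eq:pair}, the new data
are $\preceq\eps$. They are admissible if $C_1$ is large enough.

\emph{Step 4: updating $t_n$.} Condition (e) prescribes for $G(\ell^+,Lz_*)$ the
value
\[
q=\frac{\tilde\vartheta^+\eps\,G(D,D)}{T\eps^+}=(1+o(1))\frac{\sigma^+}T,
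\qquad\text{so that}\qquad\abs q\le C\theta\varrho_n^2 .
\]
Put $J=\varphi_{n+2}(\bar\ell^{\,+})\,\varphi_n(\bar Lz_*)$. By \eqref{eq:ideal}
and Lemma~\ref{lem:fast}(ii),
\[
J=(1+o(1))\inner{F^{++}}{e_1}\inner{z_*}{e_1},\qquad\abs J\ge\varrho_n^2/C,
\]
where $F^{++}$ belongs to cycle $n+2$. These two constants $C$ do not depend on
$\theta$. Since $Y_{n+2}\perp Y_n$,
\[
G(\ell^+,Lz_*)-t_nJ\preceq N_n^{C_1}\eps\sqrt m ,
\]
and this error is $o(\varrho_n^2)$ for large $P$. Thus
$t_{n,\rm new}=t_n+(q-G(\ell^+,Lz_*))/J$ has modulus at most $C^2\theta+o(1)$. This
is at most $t_*$ if $\theta$ is small enough.

Steps 3 and 4 define a map of $\mathcal K$ into itself. It is continuous, since
the series involved converge uniformly on $\mathcal K$. By the Schauder--Tychonoff
theorem it has a fixed point, and there (a)--(e) hold.
\end{proof}

\section{Monotonicity and the initial distance}\label{sec:monotone}

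Fix the form $G$ of Lemma~\ref{lem:form}.

\begin{lemma}[Monotonicity]\label{lem:mono}
For all $u\in\Vv$ we have $\frac12\norm u^2\le G(u,u)\le2\norm u^2$ and
$G(Lu,Au)\ge0$.
\end{lemma}
\begin{proof}
By continuity we may take a finite sum $u=\sum(b_nU_n+f_n)$. The terms with $t_n$
contribute at most $8t_*\sum\norm{f_n}^2$ in modulus to $G(u,u)$. Since
$\abs{b_n}\le N_n^3\norm u$, we have $\Delta(u,u)=o(\norm u^2)$ for large $P$. This
proves the first claim.

For the second, let $Q$ be the form of Lemma~\ref{lem:slow} evaluated at the slow
part of $u$, and put $S=Q/m+\lambda\sum\norm{f_n}^2$. Then
\begin{equation}\label{eq:coord}
\abs{b_n},\ \abs{\inner u{U_n}}\le N_n^3\sqrt{S/\eps_n},\qquad
\norm{f_n}\le\sqrt{S/\lambda},\qquad \eps_n/\lambda\lesssim N_n^{-P}.
\end{equation}
Lemma~\ref{lem:fast}(i) and the bound
$\norm{A_*^{\mathsf T}z_0}^2\le\norm x^2=o(\lambda\eta^2)$ give
\[
\inner u{\bar Au}-\norm{\bar Au}^2\ge\frac\lambda3\sum_n\norm{f_n}^2 .
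\]
Put $A_1=A-\bar A$. Since $\abs{D_n-H_{n+1}}_n\lesssim\varrho_n$, we can write
\[
A_1u=-\sum_n\eps_nb_nH_{n+1}+\sum_nu_n,\qquad
\abs{u_n}_n\lesssim\eps_n\varrho_n\abs{b_n}+N_n^C\eps_n\norm{f_n}.
\]
By \eqref{eq:coord},
\[
\abs{\inner u{A_1u}-Q/m}
\lesssim S\sum_n\big(\varrho_nN_n^6+N_n^{C+3-P/2}\big)=o(S).
\]
The $n$th coordinate block of $A_1u$ is $\preceq\sqrt{\eps_nS}$. Hence
$\inner{\bar Au}{A_1u}$ and $\norm{A_1u}^2$ are also $o(S)$, and
\[
\inner{Lu}{Au}\ge S/3-o(S).
\]

The $n$th blocks of $Lu$ and $Au$ are $\preceq\sqrt{S/\eps_n}$ and
$\preceq\sqrt{S/\lambda}$, respectively. Therefore
\[
\abs{\Delta(Lu,Au)}\le S\sum_nN_n^{C_1+C}\sqrt{\eps_n/\lambda}=o(S).
\]
Finally, by \eqref{eq:phi}, the terms with $t_n$ contribute at most
$16t_*\lambda\sum\norm{f_n}^2+o(S)$ in modulus. The choice $t_*=1/100$ gives
$G(Lu,Au)\ge0$.
\end{proof}

Let $\Hh$ be the completion of $\Vv$ for $G$. By Lemma~\ref{lem:mono}, $L$ extends
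to the resolvent of a linear maximal monotone operator on $\Hh$.

\begin{lemma}[Solvability]\label{lem:range}
There is $u\in\Hh$ with $Au=X_0$ and $\norm u\le Cm$, where $C$ does not depend
on $m$.
\end{lemma}
\begin{proof}
The building blocks have explicit preimages:
\[
D=-AU/\eps,\qquad h=\chi LD^-,\qquad s=AX,\qquad
z_0=Az-\beta(z)h+\omega(z)s\quad\text{for }z=A_*^{-1}z_0 .
\]
In the last formula $\abs{\beta(z)}\le1$, while $\norm z$ and $\abs{\omega(z)}$ are
$\lesssim1/\lambda$. So each of these vectors has a preimage of norm
$\lesssim N_n/\eps_n$. By \eqref{eq:Xhs}, $\bar X_n-X_0=Au_n$ with
$\norm{u_n}\lesssim mN_n^{P+2}$. Since $\sum\mu_n\bar X_n=0$ and
$\mu_n=N_n^{-P-4}$, the vector $u=-\sum\mu_nu_n/\sum\mu_n$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stall}]
Start from $y_0=-Lu$, with $u$ as in Lemma~\ref{lem:range}. Then $r_0=LX_0$, and
the norm of $y_0$ in $\Hh$ is at most $2Cm$. By Lemma~\ref{lem:isAA} and induction,
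AA($m$) produces the sequence \eqref{eq:traj}. This sequence contains every $X_n$
with $n\ge1$, and $X_n-\bar X_n\to0$. By Lemmas~\ref{lem:upper}(i)
and~\ref{lem:mono}, every residual has norm at least
$\frac12\inf_n\norm{\bar X_n}$. This positive number does not depend on $m$.
\end{proof}

\section{Discussion and open problems}

\textbf{What the law says.} On linear monotone problems and for $m\ge5$, the
worst-case guarantee of AA($m$) has the optimal order while $k\lesssim m$ and then
stops improving. For $k\gg m^2$ it is worse than that of PPM. This does not
conflict with \cite{TK}, since the contraction factors of our matrices approach one
as $k$ grows. The constant $c_0$ produced by the proof is extremely small. The
theorem rules out uniform guarantees; it does not predict typical behaviour.

\textbf{Open problems.}
(1) \emph{Small memory.} The fast block has three distinguished eigenvalues, which
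is why we require $m\ge5$. Our proof does not cover $m\le4$.
(2) \emph{Normal operators.} The construction does not impose normality. It leaves
open the worst-case rate on skew-adjoint problems, which are the setting of the
main experiments in \cite{JSY}.
(3) \emph{Growing memory.} How fast must a memory $m_k$ grow to guarantee
$r_k\to0$ on all solvable linear monotone problems?

\appendix
\section{Proof of the slow-sequence lemma}\label{app:slow}

We construct the Gram matrix $K$ of the $\bar X_n$ from a smooth kernel, which
keeps the norms bounded below, and a rough kernel, which supplies the margin. The
notation of this appendix is local. Put $2\kappa=P+2$ and, for $\tau\ge0$,
\[
w=\cosh^{-2\kappa}\tau,\qquad\mu=\cosh^{-2\kappa-1}\tau,\qquad
\Aa u=-\mu^{-1}(\mu wu')' .
\]
For $r\in\{1,3\}$ let $k_r$ be the $r$-fold convolution power of
$\frac a2e^{-a\abs\tau}$. Put $\alpha_1^2=\cosh^{-1/2}\tau$,
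$\alpha_3^2=1+\alpha_1^2$ and
\[
\tilde K_r(\tau,\tau')=\alpha_r(\tau)\alpha_r(\tau')
\big(k_r(\tau-\tau')+k_r(\tau+\tau')\big).
\]
These kernels are positive semidefinite. We take $\kappa$ large, then $a$ large,
then $n_0$ large. Constants may depend on $\kappa$ and $a$ unless stated otherwise.
Integrals are over $(0,\infty)$.

\medskip\noindent\emph{Step 1: a continuous inequality.} Let $c\in L^2$ have compact
support, and put $u=\tilde K_rc$. We claim that
\begin{equation}\label{eq:garding}
\int c\,\Aa u+C\Big(\int u\mu\Big)^2\ \ge\
\begin{cases}C^{-1}\int w\alpha_1^2c^2,&r=1,\\[2pt]0,&r=3.\end{cases}
\end{equation}
Write $\alpha=\alpha_r$ and $v=u/\alpha$. The function $v$ extends evenly, and
$(1-a^{-2}\partial^2)^rv=\alpha c$. Hence
\[
\int c\,\Aa u=\sum_{j=0}^r\binom rj a^{-2j}B_j,\qquad
B_j=(-1)^j\int v^{(2j)}\,\alpha^{-1}\Aa(\alpha v).
\]
The operator $\alpha^{-1}\Aa\alpha$ has leading term $-w\partial^2$. All
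derivatives of its coefficients are $O(w)$, and it preserves parity. So integration
by parts gives, with $C$ independent of $a$,
\[
B_j\ge\frac12\int w\abs{v^{(j+1)}}^2-C\sum_{i\le j}\int w\abs{v^{(i)}}^2
\qquad(j\ge1).
\]
For $B_0$, put $W=w/\alpha^2$, $g=-(\log\alpha^2\mu)'$ and $\tilde g=-(\log W)'$.
Then
\[
B_0=\int Wu'^2+\frac12\int W(g\tilde g-g')u^2 .
\]
With absolute constants, $g$ and $\tilde g$ equal $(2\kappa+O(1))\tanh\tau$, and
$g'\le2\kappa+O(1)$. So $\frac12(g\tilde g-g')\ge\kappa^2\tanh^2\tau-1.1\kappa$ for
large $\kappa$. The ratio $W/\mu$ is increasing, and it is at most $1.1W(0)$ where
$\kappa\tanh^2\tau\le2$. Therefore
\[
B_0\ge\int W(u'^2+u^2)-1.3\,\kappa W(0)\int\mu u^2 .
\]
The positive solution $\sinh\tau$ of $-(\mu f')'=2\kappa\mu f$ gives the Hardy
inequality $2\kappa\int\mu(u-u(0))^2\le\int\mu u'^2$. In particular
$2\kappa\int\mu u^2\le\int\mu u'^2+C(\int u\mu)^2$. Thus
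\[
B_0+C\Big(\int u\mu\Big)^2\gtrsim\int w(v^2+v'^2),
\]
uniformly in $a$. For large $a$, the negative terms in each $a^{-2j}B_j$ are
absorbed by the positive terms of lower index. For $r=1$, what remains controls
$\int w\abs{v-a^{-2}v''}^2$. This proves \eqref{eq:garding}.

\medskip\noindent\emph{Step 2: the slope at the diagonal.} Put
$\bar u_r=\tilde K_r\mu$. This is a smooth even function whose derivatives are
$O(\mu)$, and $\int\bar u_r\mu\gtrsim1$, both uniformly for large $a$. Let
$s_r(\tau)$ be the left derivative in the first variable, at $(\tau,\tau)$, of
\[
\tilde K_r-\bar u_r\otimes\bar u_r\Big/\!\int\bar u_r\mu .
\]
Since $k_3$ decreases on $[0,\infty)$ and $k_3(0)=3a/16$,
\[
2s_3\le\tfrac{3a}{16}(\alpha_3^2)'+C\mu^2\tanh\tau\le-\alpha_1^2\tanh\tau
\]
for large $a$. For $\tau\le\tau'$ we have
\begin{equation}\label{eq:markov}
\tilde K_1(\tau,\tau')=a\,\alpha_1(\tau)\alpha_1(\tau')\cosh(a\tau)\,e^{-a\tau'},
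\end{equation}
so $\abs{s_1}\lesssim\alpha_1^2\tanh\tau$. Fix $\delta>0$ so small that
$s=s_3+\delta s_1\le0$. Then $s(0)=0$, and $s$ and $s'$ are bounded.

\medskip\noindent\emph{Step 3: sampling.} Put $t=n_0\sinh\tau$. Let $\tau_n$
correspond to $t=n+\frac12$, so that $N_n=n_0\cosh\tau_n$, and write $w_n=w(\tau_n)$.
The lemma is unaffected by a constant factor in $(\mu_n)$, so we take
$\mu_n=\mu(\tau_n)/N_n$. Let $a_n$ be the value of $\mu w\,n_0\cosh\tau$ at $t=n+1$,
put $a_{-1}=0$, and define
\[
(\Aa_{\rm d}u)_n=\mu_n^{-1}\big(a_{n-1}(u_n-u_{n-1})-a_n(u_{n+1}-u_n)\big).
\]
The numbers $\epsilon_n=a_n/\mu_n\asymp w_nN_n^2$ are a constant multiple of
numbers $\hat\eps_n$ of the required form. For a Gram matrix $K$, summation by parts
shows that, up to the same factor,
\[
Q\Big(\sum c_n\bar X_n\Big)=Q_K(c):=c^{\mathsf T}\Aa_{\rm d}Kc .
\]
From now on $\mu$ denotes the vector $(\mu_n)$, and $\tilde K_r$ the matrix
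$(\tilde K_r(\tau_n,\tau_j))$.

Apply \eqref{eq:garding} to the step function with integral $c_n$ over the cell
$n\le t\le n+1$. By Taylor's formula, the $(n,j)$ entry of
$\Aa_{\rm d}\tilde K_r$ differs from the corresponding cell average of
$\Aa\tilde K_r$ by
\[
O\big(w_n(N_n^{-1}+N_j^{-1})e^{-a\abs{\tau_n-\tau_j}/2}\big)
+O(w_n)\mathbf 1_{\abs{n-j}\le1}.
\]
For $r=1$, the jump of the derivative contributes
$a^2\alpha_1(\tau_n)^2w_nN_n+O(w_n)$ to both diagonal entries. For $n=0$ one uses
that the kernel is even. By Schur's test, the two quadratic forms differ by
$O(\sum w_nc_n^2)$. Also $\int u\mu$ differs from $\mu^{\mathsf T}\tilde K_rc$ by
$O(\sum\mu_n\abs{c_n})$, whose square is $O(\sum w_nc_n^2)$. Hence, if
$\mu^{\mathsf T}\tilde K_rc=0$,
\begin{equation}\label{eq:sampled}
Q_{\tilde K_1}(c)\gtrsim\sum w_n\sqrt{n_0N_n}\,c_n^2\quad(r=1),\qquad
Q_{\tilde K_3}(c)\ge-C\sum w_nc_n^2\quad(r=3).
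\end{equation}
By continuity this applies whenever $\sum w_nN_nc_n^2<\infty$.

Define positive semidefinite matrices $K_r$ by
\[
K_rc=\tilde K_r(c-t_r\mu),\qquad
t_r=\mu^{\mathsf T}\tilde K_rc\,/\,\mu^{\mathsf T}\tilde K_r\mu .
\]
Put $K^0=K_3+\delta K_1$ and $c'=c-t_1\mu$. Then $K^0\mu=0$, and
$Q_{K_r}(c)=Q_{\tilde K_r}(c-t_r\mu)$ because $\mu^{\mathsf T}\Aa_{\rm d}=0$.
Moreover $\abs{t_3-t_1}\lesssim\sum N_n\mu_n\abs{c_n'}$, so that
$\sum w_n(c-t_3\mu)_n^2\lesssim\sum w_nc_n'^2$ by Cauchy--Schwarz. We obtain
\begin{equation}\label{eq:margins}
Q_{K^0}(c)\gtrsim\sum w_n\sqrt{n_0N_n}\,c_n'^2,\qquad
c^{\mathsf T}K^0c\gtrsim\sum N_n^{-2}\sqrt{n_0N_n}\,c_n'^2 .
\end{equation}
The first bound comes from \eqref{eq:sampled}. For the second, put
$g_n=\alpha_1(\tau_n)e^{-a\tau_n}$, $T_n=ae^{a\tau_n}\cosh a\tau_n$ and $T_{-1}=0$.
By \eqref{eq:markov},
\[
c^{\mathsf T}K_1c=\sum_n(T_n-T_{n-1})\Big(\sum_{j\ge n}g_jc'_j\Big)^2
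\gtrsim\sum_n\frac{\alpha_1(\tau_n)^2}{N_n}\,c_n'^2 .
\]

\medskip\noindent\emph{Step 4: exact orthogonality.} Part (ii) of the lemma says
that $K_{jn}=K_{nn}$ for $0\le n-j\le3$. Replacing the integrals of Step~2 by sums
changes first differences by $O(N_n^{-2})$. So in this band
\[
K^0_{jn}-K^0_{nn}=(n-j)d_n+O(N_n^{-2}),\qquad d_n=-s(\tau_n)/N_n\ge0 .
\]
Here $d_n=O(N_n^{-1})$, $d_{n+1}-d_n=O(N_n^{-2})$ and $d_0=O(N_0^{-2})$.

Let $\psi_i=\mathbf 1_{[i,i+3]}-q_i\mathbf 1_{[i+8,i+11]}$, where
$q_i=1+O(N_i^{-1})$ is chosen so that $\psi_i^{\mathsf T}\mu=0$. The positive
semidefinite matrix $R=\frac12\sum_id_i\psi_i\psi_i^{\mathsf T}$ satisfies
$R_{jn}-R_{nn}=-(n-j)d_n+O(N_n^{-2})$ in the band. With
$p_i=\psi_i^{\mathsf T}c'$,
\[
Q_R(c)=\frac12\sum_{i\ge1}d_i\epsilon_i\,p_i(2p_i-p_{i-1}-p_{i+1})
+O\Big(\sum w_nc_n'^2\Big)\ \ge\ -C\sum w_nc_n'^2,
\]
because consecutive values of $d_i\epsilon_i$ differ by $O(w_i)$.

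The remaining defect is cancelled by a symmetric matrix supported in the band, with
entries $O(N_n^{-2})$. In its quadratic form replace each product $c_jc_n$ by
$c_j^{(10)}c_n^{(20)}$, in the notation of \eqref{eq:comp}. The resulting matrix
$R'$ has the same entries in the band and annihilates $\mu$. Hence
\[
Q_{R'}(c)=O\Big(\sum w_nc_n'^2\Big),\qquad
c^{\mathsf T}R'c=O\Big(\sum N_n^{-2}c_n'^2\Big).
\]
For large $n_0$, the matrix $K=K^0+R+R'$ therefore still satisfies
\eqref{eq:margins}. In particular it is the Gram matrix of a sequence $\bar X_n$,
and this sequence satisfies (ii).

\medskip\noindent\emph{Step 5: conclusion.} The continuous kernel of Step~2 with
$r=3$ has a decreasing diagonal with limit $k_3(0)>0$. So $K_{nn}\asymp1$. Together
with $K\mu=0$, this gives (i) after rescaling.

We have $b_n=c_n'-(\mu_n/\mu_{n+1})c'_{n+1}$, so \eqref{eq:margins} gives both
bounds on $b_n$ in (iii), and also linear independence. Finally,
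$\abs{K_{ij}}\lesssim e^{-2\kappa\abs{\tau_i-\tau_j}}$. By Cauchy--Schwarz and
\eqref{eq:margins},
\[
\inner v{\bar X_i}^2=(Kc')_i^2\lesssim N_iw_i^{-1}Q_K(c).
\]
Summing in $U_n=-\mu_n^{-1}\sum_{i>n}\mu_i\bar X_i$ gives
$\epsilon_n\inner v{U_n}^2\lesssim N_n^5Q_K(c)$. For large $n_0$, one more factor
$N_n$ absorbs all the constants. \qed

\end{document}
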